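# Balanced Total Correntropy Adaptive Filtering under Identically Distributed Heavy-Tailed Noises

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum total correntropy (MTC) adaptive filter was designed for errors-in-variables (EIV) systems with heavy-tailed noises, but its original stability theory is local and assumes Gaussian noises. We show that with Gaussian input and independent Gaussian-mixture noises, the true weight vector is generically not even a critical point of the MTC utility. We then propose the balanced MTC (BMTC) algorithm, which keeps the linear cost per iteration. For independent samples, its mean update vanishes exactly at the true weight vector whenever the channel noises are independent and share a symmetric law after a known scaling. The law is unknown and need not have any moments, and symmetry can be enforced by differencing. For Gaussian input and a symmetric unimodal noise density, or any noise density after differencing, we prove global mean-square stability at small step-sizes, for every kernel width and every initial vector. For general inputs with finite nonsingular covariance, we prove an explicit error bound from the zero initial vector, effective over exponentially long times, provided that the kernel is wide enough. In both cases we obtain the exact leading term of the truncated steady-state mean square deviation.

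**Keywords:** adaptive filtering, total correntropy, errors-in-variables, heavy-tailed noise, global stability

## 1. Introduction

An adaptive filter often has to identify a system whose input and output are both measured in noise. In this errors-in-variables (EIV) model the least mean square algorithm is biased. The usual remedy is total least squares (TLS), implemented for instance by the gradient-descent TLS (GD-TLS) algorithm [2]. Because TLS rests on second-order statistics, it is sensitive to impulses, and its cost is infinite when the noise has no variance.

Wang, He, Wang and Chen [1] combined TLS with correntropy and obtained the maximum total correntropy (MTC) algorithm. For Gaussian noises they showed that the true weight vector is a local maximum of the MTC utility. By linearizing there, they derived a stability condition and an approximate steady-state mean square deviation (MSD). Their filter is initialized by GD-TLS, and they left both the global analysis and the non-Gaussian analysis open.

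Later total adaptive filters replace the Gaussian kernel by other losses [3, 4, 5]. The recent analysis in [5] concerns generalized Gaussian noises. It is still local, and it obtains stationarity at the true vector by factoring the expectation of two terms that both depend on the residual. The bias-compensated filter of [6] allows stable output noise but assumes Gaussian input noise.

In statistics, MTC belongs to the orthogonal regression M-estimators of Zamar [7], whose consistency theory uses spherically symmetric errors. Independent noises with a density are spherical only when they are Gaussian. The batch estimators of [8, 9] allow unknown error laws, but they exploit non-Gaussianity of the input and do not cover Gaussian input.

In this paper we change the way the utility is differentiated. Each directional derivative is replaced by a difference between two points at which the noise has exactly the same law. Throughout, the samples are independent, and the scaled noise vector is invariant in law under permutations and sign changes of its entries. No noise moment is assumed. The contributions are as follows.

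i) We develop a balanced MTC (BMTC) algorithm with cost $O(L)$ per iteration, where $L$ is the filter length. Its mean update is exactly zero at the true vector. This fails for MTC, and no nonquadratic, even, continuous loss of polynomial growth repairs it for all such noises (Proposition 1).

ii) For Gaussian input and noise with a density, we prove global mean-square stability at small step-size $\mu$, for every kernel width (Theorem 1). A shape condition on the noise is needed, and differencing the samples always provides it. The steady state is reached from any initial vector in $O(\mu^{-1}\log(1/\mu))$ iterations and persists for all time.

iii) For any input with finite nonsingular covariance, we prove an explicit error bound with no warm start, effective over exponentially long times (Theorem 2). In general it requires a sufficiently wide kernel. For spherical noises with unimodal marginals, including the Gaussian noises of [1], every width is allowed if the difference step is small enough.

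iv) In both settings we prove a formula for the truncated steady-state MSD with remainder $o(\mu)$ (Theorem 3).

We know of no earlier EIV adaptive filter with these guarantees. Several tools are classical: finite-difference stochastic approximation [10], normalization to the sphere [11], exponential drift bounds [12], and the Lyapunov equation for a constant step-size [13]. Noise-driven avoidance of saddles is also classical for smooth mean updates [14]. Our mean update need not be smooth, so we give a direct proof that uses the barrier function from Hopf's boundary lemma.

Section 2 reviews MTC and computes its bias, and Section 3 introduces BMTC. Section 4 contains the stability and steady-state analysis. Section 5 gives two examples, and Section 6 concludes.

## 2. Brief review of MTC and its bias

The unknown system is $y(i)=h^Tx(i)$ with $h\in\mathbb R^L$. We observe $\tilde x(i)=x(i)+u(i)$ and $\tilde y(i)=y(i)+v(i)$. As in [1], the ratio $\beta>0$ of the squared output and input noise scales is known. Put $d=L+1$, index coordinates by $0,\dots,L$, and write

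$$
z=\begin{bmatrix}\tilde y/\sqrt\beta\\ \tilde x\end{bmatrix}=s+n,\qquad s=A^Tx,\qquad n=\begin{bmatrix}v/\sqrt\beta\\ u\end{bmatrix},\qquad A=[\,h/\sqrt\beta\ \ I\,].
$$

Let $R=E[xx^T]$ be positive definite, and let $\Sigma=E[ss^T]=A^TRA$. A weight vector $w$ corresponds to a unit vector $\theta$ through

$$
\theta=\frac{[\sqrt\beta,\,-w^T]^T}{\sqrt{\beta+\|w\|^2}},\qquad w=-\frac{\sqrt\beta}{\theta_0}[\theta_1,\dots,\theta_L]^T. \tag{1}
$$

The vectors $\pm\theta$ give the same $w$. Let $\theta_*$ correspond to $h$. Then $\theta_*^Ts=0$, and $\theta_*$ spans the null space of $\Sigma$. We denote the smallest positive eigenvalue of $\Sigma$ by $\lambda_1$.

Up to a constant factor, the MTC utility with kernel width $\sigma$ is

$$
J(\theta)=E\,G(\theta^Tz),\qquad G(\xi)=\sigma^2\exp(-\xi^2/2\sigma^2).
$$

To see its bias, take zero-mean Gaussian input and draw the Gaussian mixture noise of [1] independently in each channel, independently of $x$. Thus $n_k=\sqrt{\nu_k}Z_k$, where the $Z_k$ are standard normal and the $\nu_k$ are i.i.d. on two distinct positive values.

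Let $\ell$ be any even continuous function of polynomial growth. With $Z$ standard normal, the function $\Psi(\nu)=E\,\ell(\sqrt\nu Z)$ is smooth for $\nu>0$, and

$$
E\,\ell(\theta^Tz)=E\,\Psi\Big(\theta^T\Sigma\theta+\sum_j\theta_j^2\nu_j\Big).
$$

The $k$th partial derivative at $\theta_*$ is $2\theta_{*k}\gamma_k$, where $\gamma_k=E[\nu_k\Psi'(\Lambda)]$ and $\Lambda=\sum_j\theta_{*j}^2\nu_j$. Hence $h$ is critical exactly when $\gamma_k$ is the same for all $k$ with $\theta_{*k}\ne0$. Let $\Lambda'$ be $\Lambda$ with $\nu_k$ and $\nu_l$ exchanged. Then

$$
\gamma_k-\gamma_l=\tfrac12E\big[(\nu_k-\nu_l)(\Psi'(\Lambda)-\Psi'(\Lambda'))\big],\qquad \Lambda-\Lambda'=(\theta_{*k}^2-\theta_{*l}^2)(\nu_k-\nu_l). \tag{2}
$$

For $\ell=G$ we have $\Psi(\nu)=\sigma^3(\sigma^2+\nu)^{-1/2}$. Its derivative is strictly increasing, so (2) vanishes if and only if $\theta_{*k}^2=\theta_{*l}^2$.

Now suppose that some $\ell$ makes every $h$ critical for every such mixture. Taking $h$ with one nonzero entry, (2) gives

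$$
\Psi'(\alpha\nu+(1-\alpha)\nu')=\Psi'(\alpha\nu'+(1-\alpha)\nu)\qquad(0<\alpha<1,\ \ \nu,\nu'>0).
$$

Letting $\alpha\to1$ shows that $\Psi$ is affine. After an even quadratic is subtracted, $\ell$ therefore integrates to zero against every centered Gaussian. It is then zero by uniqueness of the Laplace transform. We have proved the following.

**Proposition 1.** *Consider Gaussian input and independent two-component Gaussian mixture noises as above. For every kernel width, $h$ is a critical point of the MTC utility if and only if each $h_k\in\{0,\pm\sqrt\beta\}$. An even continuous loss of polynomial growth that makes every $h$ critical for every such mixture is quadratic.*

The result of [1] therefore cannot be extended to these noises without changing the algorithm.

## 3. Balanced Maximum Total Correntropy Algorithm

Let $e_k$ be the coordinate vectors. For a unit vector $\theta$, define the tangent vectors $t_{kl}=\theta_le_k-\theta_ke_l$. They satisfy $\|t_{kl}\|\le1$ and

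$$
\sum_{k<l}t_{kl}t_{kl}^T=P:=I-\theta\theta^T. \tag{3}
$$

The instantaneous MTC gradient on the sphere is thus $\sum_{k<l}G'(\theta^Tz)(t_{kl}^Tz)\,t_{kl}$. We replace each derivative by a central difference with step $\tau\in(0,1]$:

$$
f_{kl}=\frac{G((\theta+\tau t_{kl})^Tz)-G((\theta-\tau t_{kl})^Tz)}{2\tau},\qquad F=\sum_{k<l}f_{kl}t_{kl}. \tag{4}
$$

The default choice is $\tau=1$. In coordinates $k$ and $l$, the two probes $\theta\pm t_{kl}$ are then

$$
(\theta_k+\theta_l,\ \theta_l-\theta_k)\qquad\text{and}\qquad(\theta_k-\theta_l,\ \theta_k+\theta_l), \tag{5}
$$

and their other coordinates agree. One probe is obtained from the other by an exchange and a sign change. This is what balances the noise between the two terms of $f_{kl}$.

Evaluating $F$ costs $O(L^2)$ operations. Since $f_{kl}=-f_{lk}$, however, we have $F=\sum_l\theta_lf_{\cdot l}$, where $f_{\cdot l}=[f_{0l},\dots,f_{Ll}]^T$. We may therefore sample one index $l$ with probability $\pi_l=(\theta_l^2+1/d)/2$ and update by

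$$
\hat F=\frac{\theta_l}{\pi_l}Pf_{\cdot l},\qquad \theta(i+1)=\frac{\theta(i)+\mu\hat F}{\|\theta(i)+\mu\hat F\|}. \tag{6}
$$

The average of $\hat F$ over $l$ is $PF=F$.

> **Algorithm 1: BMTC**
>
> **Initialization.** Choose $\mu>0$, $\sigma>0$, $\tau$ (default $1$) and a unit vector $\theta(0)$ (default $e_0$, that is, $w=0$).
>
> **Computation.** For $i=0,1,\dots$, with $\theta=\theta(i)$ and $z=z(i)$:
> 1. Compute $\theta^Tz$, and draw $l$ with probability $\pi_l$.
> 2. For each $k$, compute $t_{kl}^Tz=\theta_lz_k-\theta_kz_l$ and then $f_{kl}$.
> 3. Update $\theta$ by (6).
> 4. Output $w(i+1)$ from (1), or $0$ if $\theta_0(i+1)=0$.

An iteration takes $O(L)$ operations, including $2L$ exponentials. Since $|\theta_l|/\pi_l\le\sqrt d$ and $|f_{kl}|\le\sigma^2/2\tau$, every observation satisfies

$$
\theta^T\hat F=0,\qquad \|\hat F\|\le B:=d\sigma^2/(2\tau). \tag{7}
$$

## 4. Stability Analysis

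We use the following assumptions.

**A1.** The pairs $(x(i),n(i))$ are i.i.d., and $x(i)$ is independent of $n(i)$.

**A2.** The law of $n$ is invariant under permutations and sign changes of its coordinates.

**A3.** $R=E[xx^T]$ is finite and positive definite.

**Remark 1.** A1 and A3 are the usual independence and excitation assumptions, as in [1]. A2 replaces Gaussianity. It holds if $v/\sqrt\beta,u_1,\dots,u_L$ are i.i.d. with any symmetric law, and it holds for every spherical law. If the common law is not symmetric, one can feed the filter with the differences $z(2i)-z(2i+1)$. These satisfy A2, and $R$ is replaced by $2\operatorname{Cov}(x)$.

We measure the error by $r=\sqrt{1-(\theta_*^T\theta)^2}$. For fixed $\theta$, we write $\bar F(\theta)=E\hat F$ and

$$
\Gamma(\theta)=E[\hat F\hat F^T]=\sum_l\frac{\theta_l^2}{\pi_l}\,P\,E[f_{\cdot l}f_{\cdot l}^T]\,P. \tag{8}
$$

The letter $C$ denotes constants that do not depend on $\mu$ or $i$. The auxiliary variables $U,U'$ are uniform on $[-1,1]$ and $Z$ is standard normal. They are independent of each other and of the data.

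We need two classical facts [15]. A sum of independent symmetric unimodal variables is symmetric unimodal (Wintner). Every symmetric unimodal variable has the law of $UW$ for some independent $W$ (Khinchine). Since $-E\,G''(U\xi)=\exp(-\xi^2/2\sigma^2)$, the second fact gives

$$
-E\,G''(N)>0\quad\text{for every symmetric unimodal }N. \tag{9}
$$

### 4.1. Mean behaviour

Assume that $\tau=1$ or that $n$ is spherically symmetric. Then the two variables $(\theta\pm\tau t_{kl})^Tn$ have the same symmetric law. In the first case this follows from (5) and A2. In the second it holds because the probes have equal length.

Write $N_{kl}=(\theta+\tau t_{kl})^Tn$, $a=\theta^Ts$ and $b_{kl}=t_{kl}^Ts$. For any smooth even function $\psi$, two integrations give

$$
\psi(a+b)-\psi(a-b)=2ab\,E\,\psi''(Ua+U'b).
$$

Applying this to $\psi(\xi)=E\,G(\xi+N_{kl})$, we obtain

$$
E[f_{kl}\mid s]=-m_{kl}\,a\,b_{kl},\qquad m_{kl}=-E[G''(N_{kl}+Ua+\tau U'b_{kl})\mid s]. \tag{10}
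$$

Consequently

$$
\bar F(\theta)=-H(\theta)\theta,\qquad H(\theta)=\sum_{k<l}t_{kl}t_{kl}^T\,E[m_{kl}ss^T],\qquad H(\theta)\theta_*=0. \tag{11}
$$

In particular, $\bar F(\theta_*)=0$ for every kernel width. Because $G$ is bounded and $|G''|\le1$, dominated convergence shows that $H(\theta)$ and $\Gamma(\theta)$ are continuous. Both are even in $\theta$.

The next lemma turns an inequality for the mean update into a bound for the random recursion. It is proved in Appendix A.

**Lemma 1.** *Let $D_i\in[0,D_{\max}]$ and $\zeta_i$ be adapted to $(\mathcal F_i)$, with nonrandom $D_0\le\bar D-\delta_0$ and $\delta_0>0$. Suppose that $0<\mu\rho\le1$, that*

$$
D_{i+1}\le D_i+\mu\zeta_{i+1}+\mu^2B_0^2,\qquad |\zeta_{i+1}|\le2B_0\sqrt{D_i},
$$

*and that $E[\zeta_{i+1}\mid\mathcal F_i]\le-\rho D_i$ whenever $D_i\le\bar D$. Put $\eta=\rho/(4B_0^2)$ and $T=\inf\{i:D_i>\bar D\}$. Then*

$$
\Pr(T\le i)\le(1+i\mu\rho)\exp(-\eta\delta_0/\mu).
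$$

*Moreover, $ED_i^2\le C\mu^2$ for $\frac{2}{\rho\mu}\log\frac1\mu\le i\le\exp\frac{\eta\delta_0}{2\mu}$, where $C$ depends only on $\eta$, $\delta_0$ and $D_{\max}$.*

### 4.2. Global mean-square stability for Gaussian input

In this subsection $\tau=1$, and we add one assumption.

**A4.** The input is zero-mean Gaussian. The vector $n$ has a density, and either its characteristic function $\varphi_n$ is nonnegative or all its one-dimensional projections are unimodal.

The noise condition covers i.i.d. symmetric unimodal densities, such as centered Gaussian mixtures and generalized Gaussian, Student and symmetric stable laws. After the differencing in Remark 1, it holds for every i.i.d. noise with a density, because the characteristic function becomes $|\varphi_n|^2$.

For $p\in\mathbb R^d$ and $Q\ge0$, set $m(p,Q)=-E\,G''(p^Tn+\sqrt Q\,Z)$. In the unimodal case, $m(p,Q)>0$ by Wintner's theorem and (9). In the other case, the identity $-G''(\xi)=E[Z^2\cos(Z\xi/\sigma)]$ gives

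$$
m(p,Q)=E\big[Z^2\varphi_n(Zp/\sigma)\exp(-Z^2Q/2\sigma^2)\big]>0.
$$

By continuity, there is $m_1>0$ such that $m_1\le m(p,Q)\le1$ whenever $\|p\|^2\le2$ and $0\le Q\le2\|\Sigma\|$.

The signal parts of the two probe outputs are Gaussian with variances $Q_\pm=(\theta\pm t_{kl})^T\Sigma(\theta\pm t_{kl})$. Their difference is $Q_+-Q_-=4t_{kl}^T\Sigma\theta$. The noise parts have the same law, and

$$
\frac{d}{dQ}E\,G(N_{kl}+\sqrt Q\,Z)=-\tfrac12m(\theta+t_{kl},Q).
$$

Hence $Ef_{kl}=-\bar m_{kl}\,t_{kl}^T\Sigma\theta$, where $\bar m_{kl}$ is the average of $m(\theta+t_{kl},\cdot)$ between $Q_-$ and $Q_+$.

Put $q=\theta^T\Sigma\theta$ and $g=P\Sigma\theta=(\Sigma-qI)\theta$. By (3),

$$
\bar F(\theta)=-M(\theta)g,\qquad M(\theta)=\sum_{k<l}\bar m_{kl}t_{kl}t_{kl}^T,\qquad m_1P\preceq M(\theta)\preceq P. \tag{12}
$$

On the whole sphere, the mean update is therefore a preconditioned descent direction for the noise-free TLS cost $q$. Its only zeros are the eigenvectors of $\Sigma$. Appendix B shows that the filter quickly leaves the unwanted ones.

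**Lemma 2.** *Under A1–A4 with $\tau=1$, let $T_0=\inf\{i:q(i)\le\lambda_1/4\}$. There is $C$ such that, for all sufficiently small $\mu$, all $\theta(0)$ and all $i$,*

$$
\Pr(T_0>i)\le\mu^{-C}\exp(-\mu i/C).
$$

By (6) and (7),

$$
q(i+1)\le q(i)+2\mu g^T\hat F+\mu^2\|\Sigma\|B^2.
$$

Also, $\|g\|^2=\theta^T\Sigma^2\theta-q^2$ lies between $(\lambda_1-q)q$ and $\|\Sigma\|q$. By (12), Lemma 1 applies to $D_i=q(i)$ from any point with $q\le\lambda_1/4$, with

$$
\bar D=\lambda_1/2,\qquad\delta_0=\lambda_1/4,\qquad\rho=m_1\lambda_1,\qquad B_0=B\sqrt{\|\Sigma\|}.
$$

By Lemma 2 we can choose an integer $j=O(\mu^{-1}\log(1/\mu))$ such that $\Pr(T_0>j)\le\mu^2$ and $j\ge\frac2{\rho\mu}\log\frac1\mu$. On $\{T_0\le j\}$, the remaining time $2j-T_0$ lies in $[j,2j]$. For small $\mu$ this is inside the range of Lemma 1. The strong Markov property now gives $Eq^2(2j)\le C\mu^2$, uniformly in $\theta(0)$.

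For $i\ge2j$, the same bound follows by conditioning on $\theta(i-2j)$. Since $\lambda_1r^2\le q$, we arrive at the main result.

**Theorem 1.** *Assume A1–A4, and let $\tau=1$ and $\sigma>0$ be arbitrary. There are $\mu_0>0$ and $C$, depending only on $\sigma$ and the laws of $s$ and $n$, such that for every $0<\mu\le\mu_0$ and every initial unit vector,*

$$
E\,r^4(i)\le C\mu^2\qquad\text{for all } i\ge C\mu^{-1}\log(1/\mu).
$$

### 4.3. Mean-square stability for general input

We now drop A4. Let $c_0=|\theta_*^T\theta(0)|>0$, and choose the sign of $\theta_*$ so that $\theta_*^T\theta(0)=c_0$. The default $w(0)=0$ always qualifies, with $c_0=\sqrt{\beta/(\beta+\|h\|^2)}$. Define the truncated noise power

$$
\omega=E\min(n_0^2,\ d\sigma^2/\tau^2),
$$

which is finite for every noise law.

We first bound the second moment of the update. From (4) and $|G'|\le\sigma/\sqrt{\mathrm e}$,

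$$
f_{kl}^2\le\frac{\sigma^2}{\mathrm e}\min\Big((t_{kl}^Tz)^2,\frac{\sigma^2}{\tau^2}\Big)\le\frac{3\sigma^2}{\mathrm e}\Big[b_{kl}^2+\min\Big(\theta_l^2n_k^2,\frac{\sigma^2}{\tau^2}\Big)+\min\Big(\theta_k^2n_l^2,\frac{\sigma^2}{\tau^2}\Big)\Big].
$$

We sum over $k$ and $l$, using (3), $\theta_l^2/\pi_l\le2$, and the fact that a sum of minima is at most the minimum of the sums. This gives

$$
E\|\hat F\|^2\le V:=5\sigma^2(\operatorname{tr}\Sigma+d\omega). \tag{13}
$$

Next we compare the weights $m_{kl}$ in (10) with a single weight $m_0(a)$. Write $\theta=c\,\theta_*+r\phi$, where $\phi\perp\theta_*$ is a unit vector, so that $a=r\phi^Ts$. We look for constants $\kappa>0$ and $\varepsilon$ such that, for all $\theta$,

$$
E[m_0(a)a^2]\ge\kappa r^2,\qquad E\big[\|s\|^2\max_{k<l}|m_{kl}-m_0(a)|\big]\le\varepsilon. \tag{14}
$$

*Case (a): $\tau=1$.* Take $m_0=1$ and $\kappa=\lambda_1$. From $G''(\xi)=(\xi^2/\sigma^2-1)\exp(-\xi^2/2\sigma^2)$ we have

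$$
0\le1+G''(\xi)\le\tfrac32\min(1,\xi^2/\sigma^2).
$$

Let $p=\theta+t_{kl}$, so that $\|p\|^2\le2$. Given $s$ and all $|n_j|$, the argument of $G''$ in (10) has second moment $\sum_jp_j^2n_j^2+(a^2+b_{kl}^2)/3$, by sign invariance. Also $a^2+b_{kl}^2\le\|s\|^2$. Concavity and subadditivity of $\min(1,\cdot)$ yield

$$
0\le1-m_{kl}\le\tfrac32\sum_jE\min\Big(1,\frac{p_j^2n_0^2}{\sigma^2}\Big)+\tfrac32\min\Big(1,\frac{\|s\|^2}{3\sigma^2}\Big).
$$

The sum is at most $2\omega/\sigma^2$. Hence (14) holds with

$$
\kappa=\lambda_1,\qquad\varepsilon=\frac{3\omega\operatorname{tr}\Sigma}{\sigma^2}+\tfrac12E\Big[\|s\|^2\min\Big(3,\frac{\|s\|^2}{\sigma^2}\Big)\Big]. \tag{15}
$$

By dominated convergence, $\varepsilon\to0$ as $\sigma\to\infty$.

*Case (b): $n$ is spherical and $n_0$ is unimodal.* Take $m_0(a)=-E\,G''(n_0+Ua)$, which is positive by Wintner's theorem and (9). The variable $N_{kl}$ has the law of $\|p\|n_0$, where $p=\theta+\tau t_{kl}$ and $0\le\|p\|-1\le\tau$. Moreover, $|G''(\xi)-G''(\xi')|\le2\min(1,|\xi-\xi'|/\sigma)$. Hence (14) holds with

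$$
\kappa=\min_{\phi,\ 0\le r\le1}E\big[(\phi^Ts)^2m_0(r\phi^Ts)\big],\qquad \varepsilon=2E\Big[\|s\|^2\min\Big(1,\frac{\tau(|n_0|+\|s\|)}{\sigma}\Big)\Big]. \tag{16}
$$

Here $\kappa>0$ by A3, continuity and compactness. It does not depend on $\tau$, and $\varepsilon\to0$ as $\tau\to0$.

In either case, (3) gives

$$
\sum_{k<l}b_{kl}\,t_{kl}^T\theta_*=s^TP\theta_*=-ac,\qquad\sum_{k<l}|b_{kl}|\,|t_{kl}^T\theta_*|\le\|s\|\,r.
$$

Since $|a|\le r\|s\|$, (10) and (14) imply $\theta_*^T\bar F\ge(\kappa c-\varepsilon)r^2$ for $c\ge0$. Put $\rho=\kappa c_0/4$ and suppose that $\varepsilon\le\rho$. Then

$$
\theta_*^T\bar F(\theta)\ge\rho r^2\qquad\text{whenever } c\ge c_0/2. \tag{17}
$$

Let $D=\|\theta-\theta_*\|^2=2(1-c)$. We have $r^2\le D\le4$, and $r^2\ge D/2$ when $c\ge0$. The normalization in (6) is the projection onto the unit ball, which is nonexpansive. Therefore

$$
D_{i+1}\le D_i-2\mu\,\theta_*^T\hat F+\mu^2\|\hat F\|^2,\qquad|\theta_*^T\hat F|\le Br.
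$$

By (17), Lemma 1 applies with $\bar D=2-c_0$, $\delta_0=c_0$ and $B_0=B$. The same inequality and (13) give

$$
E[D_{i+1};T>i]\le(1-\mu\rho)E[D_i;T>i]+\mu^2V.
$$

Iterating this and adding $4\Pr(T\le i)$ proves the following.

**Theorem 2.** *Assume A1–A3 and $c_0>0$. Define $\kappa,\varepsilon$ by (15) in case (a) or by (16) in case (b), and put $\rho=\kappa c_0/4$. If $\varepsilon\le\rho$ and $0<\mu\le1/\rho$, then for all $i$,*

$$
E\,r^2(i)\le2(1-\mu\rho)^i+\frac{\mu V}{\rho}+4(1+i\mu\rho)\exp\Big(-\frac{\rho c_0}{4B^2\mu}\Big).
$$

*Moreover, $E\,r^4(i)\le C\mu^2$ for $\frac2{\rho\mu}\log\frac1\mu\le i\le\exp\frac{\rho c_0}{8B^2\mu}$. The condition $\varepsilon\le\rho$ holds in case (a) for all sufficiently large $\sigma$. It holds in case (b) for every $\sigma$ and all sufficiently small $\tau$.*

**Remark 2.** Case (b) also describes the original MTC utility. There $\frac{d}{da}E\,G(n_0+a)=-a\,m_0(a)$. Along $\theta=\pm\sqrt{1-r^2}\,\theta_*+r\phi$, we therefore have $dJ/dr\le-\kappa r$. So $h$ is the only local maximum of the MTC utility, for every kernel width. That it is the global maximum is essentially the Fisher consistency property in [7].

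### 4.4. Steady-state performance

Suppose that Theorem 1 or Theorem 2 applies. Regard $H=H(\theta_*)$ and $\Gamma=\Gamma(\theta_*)$ as operators on $\theta_*^\perp$. We first check that the eigenvalues of $H$ have positive real parts.

Under Theorem 1, comparing (11) and (12) as $r\to0$ gives $H=M(\theta_*)\Sigma$. This is a product of two positive definite operators on $\theta_*^\perp$. Under Theorem 2, the identity $\theta^T\bar F=0$ gives $c\,\theta_*^T\bar F=r^2\phi^TH(\theta)\phi$. Letting $r\to0$ in (17) yields $\phi^TH\phi\ge\rho$.

Thus $\|(I-\mu H)^j\|\le C\exp(-\mu j/C)$ on $\theta_*^\perp$ for small $\mu$, and the equation

$$
HS+SH^T=\Gamma \tag{18}
$$

has a unique solution on $\theta_*^\perp$. We extend it by $S\theta_*=0$.

Let $P_*=I-\theta_*\theta_*^T$ and $\delta=P_*\theta$, so that $\|\delta\|=r$. By (11), $\bar F=-H(\theta)\delta$. Writing $\delta_+$ for the next value of $\delta$, we get from (6) and (7)

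$$
E[\delta_+\delta_+^T\mid\theta]=\delta\delta^T-\mu P_*H(\theta)\delta\delta^T-\mu\,\delta\delta^TH(\theta)^TP_*+\mu^2P_*\Gamma(\theta)P_*+O(\mu^2r^2+\mu^4).
$$

Consider the times at which the theorems give $Er^4\le C\mu^2$. The functions $H(\cdot)$ and $\Gamma(\cdot)$ are bounded, continuous and even. Hence $P_*H(\theta)\to H$ and $P_*\Gamma(\theta)P_*\to\Gamma$ in mean square as $\mu\to0$, uniformly over these times. By the Cauchy–Schwarz inequality, $\Xi_i=E[\delta(i)\delta(i)^T]$ then satisfies

$$
\Xi_{i+1}-\mu S=(I-\mu H)(\Xi_i-\mu S)(I-\mu H)^T+o(\mu^2).
$$

The accumulated remainders are $o(\mu)$. The initial term is $O(\mu)$, and it becomes $o(\mu)$ after a further $\mu^{-1}\log(1/\mu)$ iterations. From then on, $\Xi_i=\mu S+o(\mu)$.

Finally, (1) gives $w-h=-\sqrt\beta A\delta/\theta_0$. On the event $r\le\mu^{1/5}$ we have $\beta/\theta_0^2=(\beta+\|h\|^2)(1+o(1))$. The complementary event has probability $O(\mu^{6/5})$. This proves the steady-state formula.

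**Theorem 3.** *Fix $\sigma$ and $\tau$ for which Theorem 1 or Theorem 2 applies, and let $S$ solve (18). There is $C$ such that, as $\mu\to0$,*

$$
E\min\{1,\|w(i)-h\|^2\}=\mu\,(\beta+\|h\|^2)\operatorname{tr}(ASA^T)+o(\mu). \tag{19}
$$

*Under Theorem 1, this is uniform over all initial vectors and all $i\ge C\mu^{-1}\log(1/\mu)$. Under Theorem 2, it is uniform over $C\mu^{-1}\log(1/\mu)\le i\le\exp\frac{\rho c_0}{8B^2\mu}$ for the given initial vector.*

**Remark 3.** The truncation in (19) handles the division by $\theta_0$ in (1). Any fixed truncation level gives the same formula.

**Remark 4.** The upper time limit under Theorem 2 can be removed at twice the cost, when its hypotheses hold for $w(0)=0$. With $j=\lceil\mu^{-2}\rceil$, run two copies offset by $j$ iterations, reset each to $w=0$ every $2j$ iterations, and output the older one. For $i\ge j$ its age lies in $[j,2j)$, so (19) holds for all $i\ge j$.

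## 5. Examples

The following examples are analytical, and no simulations are reported. In both, $\tau=1$.

### 5.1. Gaussian mixture noise

In the setting of Proposition 1, A1–A4 hold for independent samples, so Theorems 1 and 3 apply at every kernel width. Given the mixture variances, $z$ is Gaussian with covariance $\Omega=\Sigma+\operatorname{diag}(\nu_0,\dots,\nu_L)$. With $t_{kl}$ evaluated at $\theta_*$ and $p_{kl}=\theta_*+t_{kl}$,

$$
H=\sigma^3\sum_{k<l}E\big[(\sigma^2+p_{kl}^T\Omega p_{kl})^{-3/2}\big]\,t_{kl}t_{kl}^T\Sigma.
$$

The matrix $\Gamma$ follows from (4), (8) and

$$
E[G(p^Tz)G(p'^Tz)]=\sigma^6E\Big[\big((\sigma^2+p^T\Omega p)(\sigma^2+p'^T\Omega p')-(p^T\Omega p')^2\big)^{-1/2}\Big].
$$

These expectations are finite sums. For the system $h=[0.4,\,0.7,\,-0.3,\,0.5]^T$ used in [1], with $\beta=1$, the true vector is not a critical point of MTC at any kernel width. In contrast, the truncated steady-state MSD of BMTC tends to zero linearly in $\mu$ from every initial vector.

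### 5.2. Cauchy noise

Let the $n_k$ be i.i.d. Cauchy with scale $\gamma$, so that they have no mean. For Gaussian input, Theorem 1 again applies at every width.

For other inputs, the tail bound $\Pr(|n_0|>\xi)\le2\gamma/(\pi\xi)$ gives $\omega\le4\gamma\sigma\sqrt d/\pi$. If the input has a fourth moment, the condition of Theorem 2 therefore holds as soon as

$$
\frac{4\gamma\sqrt d\,\operatorname{tr}\Sigma}{\sigma}+\frac{E\|s\|^4}{2\sigma^2}\le\frac{\lambda_1c_0}{4}.
$$

## 6. Conclusion

Independent heavy-tailed noises can move the maximum of total correntropy away from the true system. When the scaled channel noises share a symmetric law, balanced differences remove this bias at linear cost and without knowledge of that law.

For Gaussian input and the noise densities in A4, the resulting filter is globally mean-square stable at small step-sizes, for every kernel width. For general input it needs no warm start, but our guarantee requires either a wide kernel or spherical noise with unimodal marginals. In both cases the leading term of the truncated steady-state MSD is proved. Temporally dependent regressors, unequal channel laws and the largest admissible step-size are not treated here.

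## Appendix A. Proof of Lemma 1

Let $W_i=\exp(\eta D_i/\mu)$. Hoeffding's lemma states that $E\exp(X-EX)\le\exp(b^2/2)$ when $|X|\le b$. On $\{T>i\}$ it gives

$$
E[W_{i+1}\mid\mathcal F_i]\le W_i\exp\big(-\eta\rho D_i+2\eta^2B_0^2D_i+\eta\mu B_0^2\big)=W_i^{1-\mu\rho/2}\exp(\mu\rho/4). \tag{A.1}
$$

By the weighted arithmetic–geometric mean inequality, the right side is at most $(1-\mu\rho/2)W_i+\mu\rho\sqrt{\mathrm e}/2\le W_i+\mu\rho$. Hence $EW_{i\wedge T}\le(1+i\mu\rho)W_0$, and Markov's inequality gives the first claim.

Next put $\bar W_i=E[W_i;T\ge i]$. By (A.1) and Jensen's inequality, $\bar W_{i+1}\le\exp(\mu\rho/4)\,\bar W_i^{1-\mu\rho/2}$. Therefore

$$
\log\bar W_i\le\tfrac12+(1-\mu\rho/2)^i\,\eta D_0/\mu.
$$

In the stated range of $i$, this is at most $\frac12+\eta D_{\max}$, and $\Pr(T\le i)\le2\exp(-\eta\delta_0/2\mu)$. Since $D_i^2\le2(\mu/\eta)^2W_i$ and $D_i\le D_{\max}$, the second claim follows. ∎

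## Appendix B. Proof of Lemma 2

We construct a function of size $O(\log(1/\mu))$ whose mean decreases by at least a constant times $\mu$ at each step with $q>\lambda_1/4$. Expectations are conditional on the current $\theta$, and a subscript $+$ denotes the next value. All constants are independent of $\theta$ and $\mu$.

**Step 1: the update excites every tangent direction.** Let $\phi\perp\theta$ be a unit vector. By (3) and (4),

$$
\phi^TF=-(\theta^Tz)(\phi^Tz)+O(\|z\|^4)\qquad(z\to0).
$$

So $\phi^TF$ is a nonzero real-analytic function of $z$, and its zero set has Lebesgue measure zero. Since $z$ has a density, $\phi^T\Gamma(\theta)\phi\ge E(\phi^TF)^2>0$. By continuity and compactness, there is $\gamma_0>0$ such that

$$
\Gamma(\theta)\succeq\gamma_0P\qquad\text{for all }\theta. \tag{B.1}
$$

**Step 2: functions of $q$.** By (6) and (7), $\theta_+=\theta+\mu\hat F+O(\mu^2)$. Hence

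$$
\Delta:=(q_+-q)/\mu=2g^T\hat F+O(\mu).
$$

Thus $|\Delta|\le C(\|g\|+\mu)$, and (12) gives $E\Delta\le-2m_1\|g\|^2+O(\mu)$. Using $\exp(\xi)\le1+\xi+\xi^2$ for $|\xi|\le1$, we can fix $\eta_1\in(0,1]$ and $C_1$ such that

$$
E[\exp(\eta_1\Delta)-1]/\eta_1\le-m_1\|g\|^2+C_1\mu.
$$

Suppose that $\chi'>0$ and that $\log\chi'$ is Lipschitz with derivative at most $\eta_1$. Integration shows, for either sign of $\Delta$, that $\chi(Y+\Delta)-\chi(Y)\le\chi'(Y)[\exp(\eta_1\Delta)-1]/\eta_1$. Therefore

$$
E\chi(Y+\Delta)-\chi(Y)\le\chi'(Y)\big(-m_1\|g\|^2+C_1\mu\big). \tag{B.2}
$$

**Step 3: coordinates near the unwanted equilibria.** For each distinct positive eigenvalue $\lambda$ of $\Sigma$, let $\Pi$ project onto the orthogonal complement of its eigenspace. Define

$$
X=\Pi\theta/\sqrt\mu,\qquad Y=(q-\lambda)/\mu=X^T(\Sigma-\lambda I)X.
$$

Then $|Y|\le\|\Sigma\|\|X\|^2$. Since $g=P(\Sigma-\lambda I)\theta$, we also have $\|\bar F\|\le\|g\|\le\|\Sigma\|\sqrt\mu\,\|X\|$.

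Suppose that $q>\lambda_1/4$. Choose a positive eigenvalue nearest to $q$ and call it *active*. Let $c_1$ be one quarter of the smallest gap between distinct eigenvalues of $\Sigma$, zero included. Every eigenvalue other than the active one is at distance at least $c_1$ from $q$. Since $g=(\Sigma-qI)\theta$,

$$
\|g\|^2\ge c_1^2\mu\|X\|^2\ \ \text{for the active }\lambda,\qquad|Y|\ge c_1/\mu\ \ \text{for the others}. \tag{B.3}
$$

Choose $r_0\ge1$ with $m_1c_1^2r_0^2\ge2C_1$, and put $Y_0=\|\Sigma\|r_0^2$. Choose $r_1\ge r_0+1$ with $\lambda_1(r_1-1)^2\ge\|\Sigma\|+Y_0+1$. Let $X'=X-r_1\theta_*$. Then $\Pi X'=X'$ and $Y=X'^T\Sigma X'-\lambda\|X\|^2$. It follows that

$$
\|X\|\le r_0\ \Rightarrow\ |Y|\le Y_0\ \text{ and }\ \|X'\|\ge1,\qquad\quad\|X'\|<1\ \Rightarrow\ Y\le-Y_0-1. \tag{B.4}
$$

**Step 4: a barrier.** Let $\Phi=\exp(-\alpha\|X'\|^2)$. We have $X_+-X=\sqrt\mu\,\Pi\hat F+O(\mu^{3/2})$, and $\Phi$ has bounded derivatives up to order three. Taylor's formula gives

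$$
E\Phi_+-\Phi\ge\mu\Phi\Big[2\alpha^2X'^T\Gamma(\theta)X'-\alpha B^2-2\alpha\|\Sigma\|\|X'\|\|X\|\Big]-O(\mu^{3/2}).
$$

If $\mu\|X\|^2\le1/2$, then $(\theta^TX')^2\le\|X'\|^2/2$. By (B.1), $X'^T\Gamma(\theta)X'\ge\gamma_0\|X'\|^2/2$. If in addition $\|X'\|\ge1$, then $\|X\|\le(1+r_1)\|X'\|$. We can therefore fix $\alpha$ so large that the bracket is at least $1$ in this region.

If $\|X'\|<1$, the bracket is bounded below. If $\mu\|X\|^2>1/2$, then $\Phi=O(\mu^2)$ and $\Phi_+\ge0$. Altogether, for small $\mu$, with $c_2=\exp(-\alpha(r_0+r_1)^2)$ and some $C_2$,

$$
E\Phi_+-\Phi\ge c_2\mu\,\mathbf 1\{\|X\|\le r_0\}-C_2\mu\,\mathbf 1\{\|X'\|<1\}-O(\mu^{3/2}). \tag{B.5}
$$

**Step 5: the Lyapunov function.** Put

$$
c_3=\frac{c_1^2}{1+\|\Sigma\|},\qquad K=\frac{C_1+1}{c_2},\qquad K'=\max\Big\{1,\frac{4KC_2}{m_1c_3}\Big\}.
$$

Let $\psi$ equal $K'$ on $(-\infty,-Y_0-1]$, equal $1$ on $[-Y_0,\infty)$, and be linear in between. Define $\chi$ by $\chi(0)=0$ and $\chi'(Y)=\psi(Y)/(1+\eta_1|Y|)$. Since $\psi$ is nonincreasing, $\chi$ satisfies the conditions of Step 2. Set

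$$
\mathcal U=\sum_\lambda\big[\chi(Y_\lambda)-K\Phi_\lambda\big],\qquad\text{so that}\quad|\mathcal U|\le C\log(1/\mu).
$$

We bound the mean increment of each summand when $q>\lambda_1/4$ and $\mu$ is small.

- Suppose that $\lambda$ is not active. By (B.3), $\chi'(Y)=O(\mu)$, and both indicators in (B.5) vanish. The mean increment is at most $O(\mu^{3/2})$.

- Suppose that $\lambda$ is active and $\|X\|\le r_0$. By (B.4), $\chi'(Y)\le1$ and $\|X'\|\ge1$. By (B.2), (B.5) and the choice of $K$, the mean increment is at most $-m_1\chi'(Y)\|g\|^2-\mu+O(\mu^{3/2})$.

- Suppose that $\lambda$ is active and $\|X\|>r_0$. By (B.3), the right side of (B.2) is at most $-\frac{m_1}2\chi'(Y)\|g\|^2$, and $\chi'(Y)\|g\|^2\ge c_3\psi(Y)\mu$. When $\|X'\|<1$, (B.4) gives $\psi(Y)=K'$, so half of this decrease covers the term $KC_2\mu$. The mean increment is at most $-\frac{m_1}4\chi'(Y)\|g\|^2+O(\mu^{3/2})$.

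Let $\mathcal G=\mu+\chi'(Y)\|g\|^2$, with $Y$ taken at the active eigenvalue. For small $\mu$, the three bounds give $E\,\mathcal U_+-\mathcal U\le-c_4\mathcal G$ for some $c_4>0$.

Since $\log\chi'$ is Lipschitz and $\Delta$ is bounded, we have $|\chi(Y+\Delta)-\chi(Y)|\le C\chi'(Y)(\|g\|+\mu)$ for every $\lambda$. Also $\chi'\le K'$ and $|\Phi_+-\Phi|\le C\sqrt\mu$. Hence $(\mathcal U_+-\mathcal U)^2\le C\mathcal G$, and $\mathcal G$ is bounded. For a sufficiently small fixed $\eta_2>0$,

$$
E\exp\big(\eta_2(\mathcal U_+-\mathcal U)\big)\le1-\eta_2c_4\mathcal G+C\eta_2^2\mathcal G\le1-\tfrac12\eta_2c_4\mu.
$$

Iterating this inequality on $\{T_0>i\}$ gives

$$
\Pr(T_0>i)\le\exp\big(2\eta_2\sup|\mathcal U|\big)\big(1-\tfrac12\eta_2c_4\mu\big)^i\le\mu^{-C}\exp(-\mu i/C).\qquad∎
$$
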